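\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\NW}{\mathsf{NW}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Rank Thresholds for Maximum Nash Welfare\\ with Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the approximability of maximum Nash welfare (MNW), for indivisible goods and additive valuations, depends on the rank $r$ of the valuation matrix. The rank may grow with the number $n$ of agents.

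We give an algorithm with relative error at most $2\eta_{\max}^{1/(400r)}$, where $\eta_{\max}$ is the largest normalized entitlement. Its running time is a polynomial whose degree does not depend on $r$. For symmetric agents the error is $O(n^{-1/(400r)})$, and we show that for $7\le r\le\log n$ it is NP-hard to achieve error $c\,n^{-54/r}$, where $c>0$ is an absolute constant. For arbitrary entitlements, we compute a $(1-\eps)$-approximation in time $2^{(1/\eps)^{O(r)}}$ times a polynomial. Under the Exponential Time Hypothesis (ETH), this is optimal for every $r\ge7$, up to the constant in $O(r)$.

Two thresholds follow. For symmetric agents, MNW has an efficient PTAS at rank $o(\log n)$ and is APX-hard at rank $\beta\log n$, for every fixed $\beta>0$. For asymmetric agents, it has an efficient PTAS at rank $o(\log\log n)$ and, under ETH, no PTAS at rank $\beta\log\log n$.
\end{abstract}

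\section{Introduction}

The Nash welfare of an allocation of indivisible goods is the geometric mean of the agents' utilities, weighted by their entitlements. The agents are \emph{symmetric} if their entitlements are equal, and \emph{asymmetric} in general. For symmetric agents with additive valuations, a maximum Nash welfare (MNW) allocation is Pareto optimal and envy-free up to one good~\cite{CKMPSW}, but computing one is APX-hard~\cite{Lee}. A factor of $e^{1/e}+\eps$ was obtained by Barman, Krishnamurthy and Vaish~\cite{BKV} for symmetric agents, and by Feng and Li~\cite{FL} for asymmetric agents. Viswanathan~\cite{Vis} recently improved the symmetric factor by a small constant.

This hardness raises the question of which instances can be solved almost optimally. Nguyen and Rothe~\cite{NR} gave a PTAS for symmetric agents with identical valuations. Garg, Husi\'c, Murhekar and V\'egh~\cite{GHMV} extended it to asymmetric agents, gave an FPTAS for constantly many asymmetric agents, and asked what happens when the agents have two, or constantly many, distinct valuations. For symmetric agents this case has a PTAS, due to Nguyen, Elbassioni and Rothe; see~\cite[Theorem~9 and Remark~2]{NE}, where it is extended to $p$-means. Behind the question of Garg et al.\ lies a broader one. \emph{How diverse can the valuations be before MNW becomes hard to approximate, and do entitlements change the answer?}

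We answer this question when diversity is measured by the rank $r$ of the matrix $(v_{ij})$ of values. The rank is at most $r$ exactly when every good can be described by $r$ real attributes, and every agent values goods by her own linear function of these attributes. Identical valuations have rank one. Instances with $k$ agents, $k$ types of agents or $k$ types of goods have rank at most $k$. Already at rank two, however, all agents and all goods can be different.

Low rank does not by itself allow us to round the agents to a few types, because the attributes can range over many orders of magnitude. In scheduling this obstacle is real. Makespan minimization has approximation schemes for constantly many machine types~\cite{BW,JM}, yet it is APX-hard at rank four~\cite{BKTW} and even at rank three~\cite{CYZ}. We show that Nash welfare stays tractable far beyond constant rank.

Our first result is a polynomial-time algorithm with relative error at most $2\eta_{\max}^{1/(400r)}$, where $\eta_{\max}$ is the largest entitlement and the entitlements sum to one (Theorem~\ref{thm:poly}). The degree of the polynomial does not depend on $r$. For $n$ symmetric agents, the error therefore tends to zero whenever $r=o(\log n)$. Our second result removes the dependence on $\eta_{\max}$. For arbitrary entitlements, we compute a $(1-\eps)$-approximation in time $2^{(1/\eps)^{O(r)}}$ times a polynomial (Theorem~\ref{thm:eptas}). In particular, this answers the question of~\cite{GHMV} for asymmetric agents.

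We then show that both bounds have the right form (Theorem~\ref{thm:hard}). Unless $\mathrm{P}=\mathrm{NP}$, the smallest error achievable in polynomial time for symmetric agents is $n^{-\Theta(1/r)}$, up to constant factors, throughout the range $7\le r\le\log n$. Under the Exponential Time Hypothesis (ETH), accuracy $\eps$ costs time $2^{(1/\eps)^{\Theta(r)}}$ for every $r\ge 7$. Consequently, approximation schemes cease to exist at rank $\Theta(\log n)$ for symmetric agents and, under ETH, at rank $\Theta(\log\log n)$ for asymmetric agents (Theorem~\ref{thm:threshold}). Entitlements thus lower the threshold exponentially; see Table~\ref{tab:results}.

The main idea is to let prices choose the scale on which goods are compared. We solve the configuration LP of Feng and Li~\cite{FL}, relaxed so that a configuration may contain several copies of a good. Its dual solution rescales the rows and columns of the relevant submatrices so that all their entries become bounded. Rescaling does not increase the rank, so a volume argument then groups the goods into $(1/\eps)^{O(r)}$ kinds of interchangeable goods.

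\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}\hline
\textbf{Additive instances} & \textbf{Symmetric} & \textbf{Asymmetric}\\\hline\hline
Identical valuations & PTAS \cite{NR} & PTAS \cite{GHMV}\\\hline
Constantly many types & PTAS (see \cite{NE}) & EPTAS (Thm~\ref{thm:eptas})\\\hline
$\rho(n)=o(\log\log n)$ & EPTAS (Thm~\ref{thm:threshold}) & EPTAS (Thm~\ref{thm:threshold})\\\hline
$\beta\log\log n\le\rho(n)=o(\log n)$ & EPTAS (Thm~\ref{thm:threshold}) & No PTAS under ETH (Thm~\ref{thm:threshold})\\\hline
$\rho(n)\ge\beta\log n$ & APX-hard (Thm~\ref{thm:threshold}) & APX-hard (Thm~\ref{thm:threshold})\\\hline
\end{tabular}
\caption{Approximability of MNW. The last three rows concern instances with $n$ agents and rank at most $\rho(n)$, and $\beta>0$ is any constant.}\label{tab:results}
\end{table}

\section{Preliminaries}

\paragraph{Problem instance.}
An instance $I$ has agents $N=[n]$, goods $M=[m]$, non-negative integer values $v_{ij}$, and positive rational weights $\eta_i$ with $\sum_i\eta_i=1$. Valuations are additive throughout: $v_i(S)=\sum_{j\in S}v_{ij}$. We write $|I|$ for the binary encoding length, $\eta_{\max}$ for the largest weight, and $r$ for the rank of $(v_{ij})$ over the reals. We do not assume that the matrix has a non-negative factorization of rank $r$. Logarithms written $\log$ are binary.

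\paragraph{Nash welfare.}
An allocation $\x=(\x_1,\dots,\x_n)$ is a partition of $M$. We set
\[
\NW(\x)=\prod_{i\in N}v_i(\x_i)^{\eta_i},\qquad \Phi(\x)=\ln\NW(\x)=\sum_{i\in N}\eta_i\ln v_i(\x_i).
\]
Let $\x^*$ be an MNW allocation. An allocation $\x$ is a $(1-\eps)$-approximation if $\NW(\x)\ge(1-\eps)\NW(\x^*)$; for this it suffices that $\Phi(\x)\ge\Phi(\x^*)-\eps$. We assume $\NW(\x^*)>0$, which can be tested by bipartite matching. Goods that our algorithms leave unassigned go to arbitrary agents.

\paragraph{Complexity.}
An efficient PTAS (EPTAS) finds a $(1-\eps)$-approximation in time $F(\eps)\cdot\poly(|I|)$ for some function $F$. The ETH~\cite{IP} implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$. All our algorithms are deterministic.

\paragraph{Two standard tools.}
The first is the rounding of Shmoys and Tardos~\cite{ST}, in the marginal-preserving form used in~\cite{FL}. We apply it to abstract \emph{claimants} and \emph{objects}.

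\begin{lemma}\label{lem:ST}
Let $O$ be a finite set of objects. Suppose that each claimant $a$ has a demand $z^a\in\Q_{\ge0}^O$ and scores $\ell^a\in\Q_{\ge0}^O$, and that $\sum_a z^a_o\le1$ for every $o\in O$. In polynomial time, we can explicitly compute a distribution over families of disjoint sets $B^a\subseteq O$ such that:
\begin{enumerate}
\item[(i)] $\Pr[o\in B^a]=z^a_o$ for all $a$ and $o$.
\item[(ii)] In every outcome and for all $\theta\ge0$, $\ |\{o\in B^a:\ell^a_o\ge\theta\}|\ge\big\lfloor\sum_{o:\,\ell^a_o\ge\theta}z^a_o\big\rfloor$.
\item[(iii)] In every outcome and for all $\theta\ge0$, $\ \sum_{o\in B^a}\min\{\ell^a_o,\theta\}\ge\sum_o z^a_o\min\{\ell^a_o,\theta\}-\theta$.
\end{enumerate}
A claimant with total demand one always receives exactly one object.
\end{lemma}
\begin{proof}
Sort each claimant's demand by non-increasing score, and cut it into consecutive groups of mass one; the last group may be smaller. This gives a fractional matching between groups and objects. Decompose it into a convex combination of polynomially many matchings, and give each claimant the objects matched to her groups. This proves (i). A group of mass one is matched in every outcome, which gives (ii) and the last statement. Integrating (ii) over the thresholds in $[0,\theta]$ gives (iii).
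\end{proof}

The second is the usual volume bound. It is the only consequence of low rank that our algorithms use.

\begin{lemma}\label{lem:net}
Let $X$ be a finite set of rational vectors with entries in $[0,L]$ that spans a space of dimension at most $r$, and let $\Delta>0$. In polynomial time, we can partition $X$ into at most $(1+4L/\Delta)^r$ parts of $\ell_\infty$-diameter at most $\Delta$.
\end{lemma}
\begin{proof}
Greedily choose a maximal set of centers in $X$ with pairwise distances above $\Delta/2$, and assign every vector to a nearest center. Within the span of $X$, the balls of radius $\Delta/4$ around the centers are disjoint. They all lie in the ball of radius $L+\Delta/4$ around the origin, and comparing volumes gives the bound.
\end{proof}

\section{A Polynomial-Time Algorithm for Small Entitlements}\label{sec:poly}

In this section we prove:

\begin{theorem}\label{thm:poly}
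There is an algorithm that, given an additive instance $I$ of rank $r$, computes an allocation $\x$ with
\[
\NW(\x)\ge\big(1-2\eta_{\max}^{1/(400r)}\big)\,\NW(\x^*)
\]
in time $\poly(|I|)$, where the polynomial does not depend on $r$.
\end{theorem}

We round an optimal solution of a configuration LP. A configuration whose value comes almost entirely from one good can be replaced by that good, and single goods can be assigned by a matching without further loss. We show that the other configurations in the solution are cheap under the dual prices. For agents of similar weight, this lets us sort these configurations into few classes. From the fractional configurations in a class we build almost as many disjoint integral bundles. A small share of the agents is left without such a bundle, and we protect them with a reserve that is set aside in advance.

\subsection{Configurations and Prices}

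Fix a precision $\delta\le1/100$ such that $1/\delta$ is an integer, and let $\bar\eta=\delta^{41r}$. Agent $i$ is \emph{light} if $\eta_i\le\bar\eta$, and \emph{heavy} otherwise.

\begin{definition}(Configurations)
A \emph{configuration} is a multiset $S$ of at most $m$ goods. We identify it with its vector of multiplicities, and sums over $S$ count multiplicities. Let $\cS_i$ be the set of configurations with $v_i(S)>0$. For $S\in\cS_i$:
\begin{itemize}
\item The \emph{top good} $g_i(S)$ is a good of $S$ that $i$ values most, with ties broken by index. Its value is $t_i(S)$.
\item The \emph{rest} $R_i(S)$ is $S$ with one copy of $g_i(S)$ removed.
\item $S$ is \emph{spread} for $i$ if $t_i(S)\le(1-\delta)v_i(S)$.
\end{itemize}
\end{definition}

To obtain an LP that can be solved exactly, we round its objective. For $S\in\cS_i$, round the value of each good in $S$ down to a multiple of $\delta t_i(S)/(4m)$. Let $f_i(S)$ be a rational lower approximation, within $\delta/2$, of the logarithm of the rounded total, computed from that total alone. Then
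\begin{equation}\label{eq:f}
\ln v_i(S)-\delta\le f_i(S)\le\ln v_i(S).
\end{equation}
Our linear program is
\begin{equation}\label{eq:LP}\tag{LP}
\max\ \sum_{i\in N}\sum_{S\in\cS_i}\eta_if_i(S)\,y_{iS}
\quad\text{s.t.}\quad
\sum_{S\in\cS_i}y_{iS}=1\ \ \forall i\in N,\qquad
\sum_{i,S}y_{iS}\,S\le\mathbf 1,\qquad y\ge0.
\end{equation}
Its dual has a variable $\alpha_i$ for each agent and a price $p_j\ge0$ for each good. It minimizes $\sum_i\alpha_i+\sum_jp_j$ subject to
\begin{equation}\label{eq:dual}
\alpha_i+p(S)\ge\eta_if_i(S)\qquad\text{for all }S\in\cS_i
\end{equation}
for every agent $i$.

As in~\cite{FL}, these constraints can be separated by a knapsack computation. For each top value and each of the $O(m^2/\delta)$ rounded totals, a dynamic program over the number of copies and their rounded value finds the cheapest such configuration. The ellipsoid method~\cite{GLS} therefore gives optimal primal and dual solutions in time $\poly(|I|,1/\delta)$, and the primal solution has polynomial support. By complementary slackness, \eqref{eq:dual} is tight whenever $y_{iS}>0$.

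We first show that a spread configuration is cheap if its constraint is nearly tight.

\begin{lemma}\label{lem:cheap}
Suppose that \eqref{eq:dual} holds for agent $i$. Let $S$ be spread for $i$, and let $\sigma=(\alpha_i+p(S))/\eta_i-f_i(S)$. Then $p(S)/\eta_i\le\ln(2/\delta)+2\sigma$.
\end{lemma}
\begin{proof}
Sort $S$ by non-increasing value. Let $S_1$ be the shortest prefix of value at least $\delta v_i(S)$, and let $S_2$ be the remainder. If $S_1$ is a single good, then $v_i(S_1)\le(1-\delta)v_i(S)$ because $S$ is spread. Otherwise $v_i(S_1)<2\delta v_i(S)$. In both cases $v_i(S_1)v_i(S_2)\ge\delta(1-\delta)v_i(S)^2$. Applying \eqref{eq:f} and \eqref{eq:dual} to $S_1$ and $S_2$ gives
\[
2\ln v_i(S)+\ln(\delta(1-\delta))\le\frac{2\alpha_i+p(S)}{\eta_i}+2\delta .
\]
On the other hand, $\ln v_i(S)\ge(\alpha_i+p(S))/\eta_i-\sigma$. The claim follows since $e^{2\delta}/(1-\delta)\le2$.
\end{proof}

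The next lemma describes the reserve. Giving each agent one good by a matching and treating the remaining goods separately is a familiar step for Nash welfare; see, e.g.,~\cite{GKK}. Here we need a version in which only a $\gamma$-fraction of the remaining goods is available.

\begin{lemma}\label{lem:reserve}
Fix an agent $i$, a number $\gamma\in(0,1]$, and weights $y_S\ge0$ on $\cS_i$ of total at most one. In an application of Lemma~\ref{lem:ST}, suppose that some claimant has demand $\gamma\sum_Sy_SR_i(S)$ and scores $v_{ij}$. Let $b_i$ be the minimum, over all outcomes, of $i$'s value for this claimant's set. Then
\[
\sum_Sy_S\,\frac{v_i(S)}{\max\{t_i(S),b_i\}}\le1+\frac2\gamma .
\]
\end{lemma}
\begin{proof}
Let $\theta>b_i$. Lemma~\ref{lem:ST}(iii), applied to an outcome that attains $b_i$, gives
\[
\gamma\sum_Sy_S\sum_{j\in R_i(S)}\min\{v_{ij}/\theta,1\}\le(b_i+\theta)/\theta\le2 .
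\]
Every $j\in S$ satisfies $v_{ij}\le\max\{t_i(S),\theta\}\cdot\min\{v_{ij}/\theta,1\}$. Hence
\[
\frac{v_i(S)}{\max\{t_i(S),\theta\}}\le1+\sum_{j\in R_i(S)}\min\{v_{ij}/\theta,1\}.
\]
Sum with the weights $y_S$ and let $\theta$ decrease to $b_i$.
\end{proof}

We state the rounding for a slightly more general input, which Section~\ref{sec:eptas} will need.

\begin{definition}(Priced solution)\label{def:priced}
A \emph{priced solution} consists of a set $N'\subseteq N$, a probability distribution $(y_{iS})_{S\in\cS_i}$ for each $i\in N'$, a vector $z_i\in\Q_{\ge0}^M$ for each $i\notin N'$, and prices $p\ge0$. We call $(i,S)$ a \emph{spread pair} if $y_{iS}>0$ and $S$ is spread for $i$. An agent is \emph{active} if she occurs in a spread pair. We require that:
\begin{enumerate}
\item[(a)] $\sum_{i\in N'}\sum_Sy_{iS}S+\sum_{i\notin N'}z_i\le\mathbf 1$.
\item[(b)] Every active agent $i$ is light, and satisfies \eqref{eq:dual} for some $\alpha_i$, with equality whenever $y_{iS}>0$.
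\end{enumerate}
\end{definition}

If all agents are light, then optimal solutions of \eqref{eq:LP} and its dual form a priced solution with $N'=N$.

\subsection{Interchangeable Goods}\label{sec:kinds}

Fix a priced solution. For $w\in\{\bar\eta,\bar\eta/2,\bar\eta/4,\dots\}$, \emph{band $w$} consists of the active agents with $w/2<\eta_i\le w$. Everything in this subsection is defined separately for each non-empty band.

Let $A$ be the set of agents in band $w$, and let $G$ be the set of goods that occur in their spread pairs. Define the \emph{scale} of an agent $i\in A$ and the \emph{size} of a good $j\in G$ by
\[
u_i=\min\{v_i(S):(i,S)\text{ is a spread pair}\},\qquad s_j=\frac{p_j}{w}+\frac1m .
\]
The following lemma is the central step. It bounds the value of \emph{every} good in $G$ to \emph{every} agent in $A$, and it is the reason for allowing repeated goods in a configuration.

\begin{lemma}\label{lem:bounded}
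Every spread pair $(i,S)$ with $i\in A$ has $s(S)\le1/\delta$. Moreover, $v_{ij}\le8\delta^{-2}u_is_j$ for all $i\in A$ and $j\in G$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:cheap} with $\sigma=0$ gives $p(S)/w\le\ln(2/\delta)$. Thus $s(S)\le\ln(2/\delta)+1\le1/\delta$, and $p_j/w\le\ln(2/\delta)$ for all $j\in G$.

Let $i\in A$. The constraint of a spread pair attaining $u_i$ is tight and prices are non-negative, so $\ln u_i\ge\alpha_i/\eta_i$. By \eqref{eq:f}, \eqref{eq:dual} and $\eta_i>w/2$, every configuration $T$ satisfies
\begin{equation}\label{eq:exp}
v_i(T)\le2u_i\,e^{2p(T)/w}.
\end{equation}
If $s_j>1$, apply \eqref{eq:exp} to $T=\{j\}$ to get $v_{ij}\le2u_i(2/\delta)^2\le8\delta^{-2}u_is_j$. If $s_j\le1$, let $T$ consist of $\lfloor1/s_j\rfloor$ copies of $j$. This is a configuration because $s_j\ge1/m$. It has $p(T)/w\le1$ and at least $1/(2s_j)$ copies, so \eqref{eq:exp} gives $v_{ij}\le4e^2u_is_j\le8\delta^{-2}u_is_j$.
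\end{proof}

Consider the vectors $\phi_j=(v_{ij}/(u_is_j))_{i\in A}$ for $j\in G$. They are the columns of a rescaled submatrix of $(v_{ij})$, so they span a space of dimension at most $r$. By Lemmas~\ref{lem:net} and~\ref{lem:bounded}, we can partition $G$ into at most $(1+32\delta^{-4})^r\le\delta^{-5r}$ \emph{cells} such that $\|\phi_j-\phi_{j'}\|_\infty\le\delta^2$ within each cell. For a multiset $R$, let $s_c(R)$ be the total size of its goods in cell $c$. Set $\xi=\delta^{5r+4}$.

\begin{lemma}\label{lem:replace}
Let $R$ and $T$ be multisets of goods from $G$. Suppose that $s(R)\le1/\delta$, and that $s_c(T)\ge(1-\delta)s_c(R)-\xi$ for every cell $c$. Then $v_i(T)\ge(1-\delta)v_i(R)-2\delta u_i$ for all $i\in A$.
\end{lemma}
\begin{proof}
Let $a_c=\min_{j\in c}\phi_j(i)$. Then $v_i(T)/u_i\ge\sum_ca_cs_c(T)$, while
\[
v_i(R)/u_i\le\sum_ca_cs_c(R)+\delta^2s(R)\le\sum_ca_cs_c(R)+\delta .
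\]
The claim follows because $\xi\sum_ca_c\le\xi\cdot\delta^{-5r}\cdot8\delta^{-2}\le\delta$.
\end{proof}

\begin{definition}(Kinds, pieces and patterns)
A good $j\in G$ is \emph{small} if $s_j<\delta\xi$, and \emph{large} otherwise.
\begin{itemize}
\item The small goods of a cell form one \emph{kind}. Two large goods have the same kind if they lie in the same cell and have the same value of $\lfloor s_j/(\delta^2\xi)\rfloor$.
\item The \emph{load} of a large good is $1$, and the load of a small good $j$ is $s_j/\xi<\delta$. A \emph{piece} of kind $\tau$ is a set of goods of kind $\tau$ with total load at least $1-\delta$.
\item The \emph{pattern} $P(R)$ of a multiset $R$ is the vector whose $\tau$-th entry is the total load of the goods of kind $\tau$ in $R$, rounded down to an integer.
\end{itemize}
\end{definition}

All sizes are at most $1/\delta$, so a cell contains at most $\delta^{-3}/\xi$ kinds. The number $\kappa$ of non-empty kinds in the band is therefore at most $\delta^{-10r-7}\le\delta^{-17r}$.

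Next, we classify the spread pairs $(i,S)$ of the band. By Lemma~\ref{lem:bounded}, the vectors $(v_h(R_i(S))/u_h)_{h\in A}$ have entries in $[0,8\delta^{-3}]$. They also span a space of dimension at most $r$. Lemma~\ref{lem:net} partitions them into at most $\delta^{-5r}$ parts of diameter at most $\delta$. Two spread pairs belong to the same \emph{class} if their vectors lie in the same part and their top goods have the same kind. A band has at most $\delta^{-22r}$ classes.

\begin{lemma}\label{lem:seat}
Let $(i,S)$ and $(i',S')$ belong to the same class. Suppose that a set $B$ is the disjoint union of one good of the same kind as $g_i(S)$ and, for each kind $\tau$, of $P(R_{i'}(S'))_\tau$ pieces of kind $\tau$. Then $v_i(B)\ge(1-6\delta)v_i(S)$.
\end{lemma}
\begin{proof}
Let $g$ be the single good, let $T$ be the union of the pieces, and let $R=R_{i'}(S')$. Large goods $j,j'$ of the same kind satisfy $s_{j'}\ge s_j-\delta^2\xi\ge(1-\delta)s_j$. If the small goods of $R$ in some cell have total size $s$, then the corresponding pieces have total size at least $(1-\delta)\xi\lfloor s/\xi\rfloor\ge(1-\delta)s-\xi$. Hence Lemma~\ref{lem:replace} applies to $R$ and $T$. It also applies to $\{g_i(S)\}$ and $\{g\}$, whether these goods are large or small.

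By the definition of a class, $v_i(R)\ge v_i(R_i(S))-\delta u_i$. Therefore
\[
v_i(B)\ge(1-\delta)\big(t_i(S)+v_i(R)\big)-4\delta u_i\ge(1-\delta)v_i(S)-5\delta u_i\ge(1-6\delta)v_i(S).\qedhere
\]
\end{proof}

A class $C$ has \emph{mass} $\mu_C=\sum_{(i,S)\in C}y_{iS}$. We open
\[
k_C=\max\{0,\lfloor(1-\delta)\mu_C\rfloor-\kappa\}
\]
\emph{seats} for $C$, each of which will be filled with a set as in Lemma~\ref{lem:seat}. We choose their patterns by rounding down a basic solution, as in bin packing~\cite{KK}.

\begin{lemma}\label{lem:patterns}
In polynomial time, we can give each seat of $C$ a pattern $P(R_i(S))$ with $(i,S)\in C$, so that the patterns of the seats sum to at most $(1-\delta)\sum_{(i,S)\in C}y_{iS}P(R_i(S))$.
\end{lemma}
\begin{proof}
Consider the following system in non-negative variables $y'_{iS}$, $(i,S)\in C$:
\[
\sum_{(i,S)\in C}y'_{iS}=(1-\delta)\mu_C,\qquad
\sum_{(i,S)\in C}y'_{iS}P(R_i(S))=(1-\delta)\sum_{(i,S)\in C}y_{iS}P(R_i(S)).
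\]
It has $\kappa+1$ equations and is satisfied by $(1-\delta)y$. A basic solution has at most $\kappa+1$ non-zero entries. After rounding down, its entries sum to more than $(1-\delta)\mu_C-\kappa-1$, and hence to at least $k_C$. Keep any $k_C$ of the resulting patterns.
\end{proof}

\subsection{The Algorithm}

We now assign agents to seats, fill the seats, and distribute the reserves, all in one application of Lemma~\ref{lem:ST}. For a spread pair $(i,S)$ in class $C$, let $\pi_{iS}=k_C/\mu_C\le1$. For all other pairs, let $\pi_{iS}=0$. The objects are the goods and the seats. The claimants are as follows; unspecified scores are zero.

\begin{enumerate}
\item Each $i\in N'$ has a \emph{main claimant}. For every $S$ in the support of $y_i$, it demands $(1-\pi_{iS})y_{iS}$ of the good $g_i(S)$. If $(i,S)$ lies in a class $C$, it also demands $y_{iS}/\mu_C$ of each seat of $C$.
\item Each seat of a class $C$ has a \emph{top claimant}. For every $(i,S)\in C$, it demands $y_{iS}/\mu_C$ of the good $g_i(S)$.
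\item Each seat of $C$ has one \emph{piece claimant} for every piece in its pattern. Suppose that the seats of $C$ need $D$ pieces of kind $\tau$ in total. Each of these $D$ claimants demands the vector $\frac{1-\delta}{D}\sum_{(i,S)\in C}y_{iS}R_i(S)$, restricted to the goods of kind $\tau$. Its scores are the loads.
\item Each active agent $i$ has a \emph{reserve claimant} with demand $\delta\sum_{S\text{ spread}}y_{iS}R_i(S)$ and scores $v_{ij}$.
\item Each $i\notin N'$ has a claimant with demand $z_i$ and scores $v_{ij}$.
\end{enumerate}

\begin{algorithm}[h]
\caption{Rounding a priced solution}\label{alg:round}
\textbf{Input:} An additive instance, a precision $\delta$, and a priced solution\\
\textbf{Output:} An allocation $\x$
\begin{algorithmic}[1]
\State For each band, compute the cells, kinds and classes (Section~\ref{sec:kinds}).
\State For each class, open its seats and choose their patterns (Lemma~\ref{lem:patterns}).
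\State Apply Lemma~\ref{lem:ST} to the claimants listed above.
\State In each outcome, give every agent the goods of her own claimants. If her main claimant receives a seat, also give her the goods of that seat's top and piece claimants.
\State \Return the allocation with the largest $\Phi$ among these outcomes.
\end{algorithmic}
\end{algorithm}

Here and in Section~\ref{sec:eptas}, we select among allocations using one fixed rational estimate of $\Phi$ with error at most $\delta/2$. This costs at most $\delta$ in total.

\begin{lemma}\label{lem:round}
Algorithm~\ref{alg:round} runs in time polynomial in the length of its input. The random allocation $\x$ of Step~4 satisfies
\[
\E\sum_{i\in N'}\eta_i\ln v_i(\x_i)\ \ge\ \sum_{i\in N'}\eta_i\sum_Sy_{iS}\ln v_i(S)-7\delta\ln(1/\delta).
\]
\end{lemma}
\begin{proof}
We first check that Lemma~\ref{lem:ST} applies. Every seat is demanded to extent exactly one. A pair $(i,S)$ creates demand $(1-\pi_{iS})y_{iS}+\pi_{iS}y_{iS}=y_{iS}$ for its top good, and at most $(1-\delta)y_{iS}+\delta y_{iS}=y_{iS}$ for each copy in its rest. By Definition~\ref{def:priced}(a), every good is demanded to extent at most one.

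By Lemma~\ref{lem:patterns}, the demand of each piece claimant has total load at least one, and hence total mass at least one. There are thus at most $m$ piece claimants. There are also at most $n$ seats, and only non-empty bands, kinds and classes are constructed. This gives the running time.

Main and top claimants have total demand one, so each receives exactly one object. A piece claimant of a large kind receives at least one good by Lemma~\ref{lem:ST}(ii). A piece claimant of a small kind receives load at least $1-\delta$ by Lemma~\ref{lem:ST}(iii) with $\theta=\delta$. In every outcome, each seat is therefore filled with a set as in Lemma~\ref{lem:seat}.

Fix $i\in N'$. If $i$ is active, let $b_i$ be the smallest value of her reserve over all outcomes, and set $\lambda_{iS}=v_i(S)/\max\{t_i(S),b_i\}$. The demand of her main claimant is a sum of terms, each belonging to one configuration $S$ and one object. Whenever the claimant receives that object, the utility of $i$ is at least
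\begin{itemize}
\item $(1-\delta)v_i(S)$, if $S$ is not spread;
\item $(1-6\delta)v_i(S)$, if $S$ is spread and the object is a seat;
\item $v_i(S)/\lambda_{iS}$, if $S$ is spread and the object is $g_i(S)$.
\end{itemize}
For spread pairs, let $\omega_{iS}=\eta_i(1-\pi_{iS})y_{iS}$, and let $\omega$ be the sum of these numbers. By Lemma~\ref{lem:ST}(i), the expectation in the statement falls short of $\sum_{i\in N'}\eta_i\sum_Sy_{iS}\ln v_i(S)$ by at most
\begin{equation}\label{eq:loss}
-\ln(1-6\delta)+\sum_{(i,S)\text{ spread}}\omega_{iS}\ln\lambda_{iS}.
\end{equation}

In a class $C$ we have $1-\pi_{iS}\le\delta+(\kappa+1)/\mu_C$. The agents in band $w$ have weight at most $w$, and the values of $w$ sum to at most $2\bar\eta$. Hence
\[
\omega\le\delta+2\bar\eta\cdot\delta^{-22r}\cdot(\delta^{-17r}+1)\le\delta+4\delta^{2r}\le2\delta .
\]
Lemma~\ref{lem:reserve} with $\gamma=\delta$ gives $\sum\omega_{iS}\lambda_{iS}\le1+2/\delta\le3/\delta$. If $\omega=0$, the sum in \eqref{eq:loss} vanishes. Otherwise, Jensen's inequality gives
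\[
\sum\omega_{iS}\ln\lambda_{iS}\le\omega\ln\frac{3}{\delta\omega}\le2\delta\ln\frac{3}{2\delta^2}\le5\delta\ln(1/\delta),
\]
where we used that $\omega\ln(3/(\delta\omega))$ is increasing on $(0,2\delta]$. Finally, $-\ln(1-6\delta)\le2\delta\ln(1/\delta)$ for $\delta\le1/100$.
\end{proof}

For a target accuracy $\eps\in(0,1/2]$, we always use $\delta=1/\lceil100/\eps^2\rceil$. Since $\ln(1/\delta)\le\delta^{-1/2}$, this choice satisfies
\begin{equation}\label{eq:delta}
\delta\ge\eps^9\qquad\text{and}\qquad9\delta\ln(1/\delta)\le\eps .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\zeta=\eta_{\max}^{1/(400r)}$. If $\zeta>1/2$, any allocation will do. Otherwise let $\eps=1/\lfloor1/\zeta\rfloor$, so that $\zeta\le\eps\le\min\{2\zeta,1/2\}$. By \eqref{eq:delta}, $\eta_{\max}\le\eps^{400r}\le\delta^{41r}$, so all agents are light.

Solve \eqref{eq:LP} and its dual, and run Algorithm~\ref{alg:round} with $N'=N$. By \eqref{eq:f}, the LP value is at least $\Phi(\x^*)-\delta$ and at most $\sum_{i,S}\eta_iy_{iS}\ln v_i(S)$. By Lemma~\ref{lem:round} and \eqref{eq:delta}, the output satisfies
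\[
\Phi(\x)\ge\Phi(\x^*)-2\delta-7\delta\ln(1/\delta)\ge\Phi(\x^*)-\eps .
\]
Since $\eta_{\max}\ge1/n$, we have $1/\eps\le n$ and $1/\delta\le100n^2$. The running time is thus $\poly(|I|)$ for all $r$ simultaneously.
\end{proof}

\section{An EPTAS for Arbitrary Entitlements}\label{sec:eptas}

We now allow heavy agents.

\begin{theorem}\label{thm:eptas}
Given an additive instance $I$ of rank $r$ with arbitrary weights, and $\eps\in(0,1/2]$, a $(1-\eps)$-approximation can be computed in time $2^{(1/\eps)^{O(r)}}\cdot\poly(|I|)$. The polynomial and the constant in $O(r)$ are absolute.
\end{theorem}

There are fewer than $1/\bar\eta$ heavy agents. As in approximation schemes for scheduling~\cite{BW,JM}, we guess the rounded values of the large goods that each of them receives. To keep the number of guesses independent of $|I|$, we first use the dual of \eqref{eq:LP} to estimate their optimal utilities.

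\begin{lemma}\label{lem:locate}
Let $(\alpha,p)$ be an optimal dual solution of \eqref{eq:LP}. If agent $i$ is heavy and $\x_i^*$ is spread for $i$, then $|\ln v_i(\x^*_i)-\alpha_i/\eta_i|\le3/\bar\eta$.
\end{lemma}
\begin{proof}
Let $y$ be an optimal solution of \eqref{eq:LP}. Apply Lemma~\ref{lem:ST} with two claimants for each agent $h$. The first demands $y_{hS}$ of $g_h(S)$ for every $S$. The second demands $\sum_Sy_{hS}R_h(S)$ and has scores $v_{hj}$. By Lemma~\ref{lem:reserve} with $\gamma=1$ and Jensen's inequality, the expected logarithm of $h$'s utility is at least
\[
\sum_Sy_{hS}\ln\max\{t_h(S),b_h\}\ge\sum_Sy_{hS}\ln v_h(S)-\ln3 .
\]
The LP value is therefore at most $\Phi(\x^*)+\ln3$.

Let $\sigma_h=(\alpha_h+p(\x^*_h))/\eta_h-f_h(\x^*_h)\ge0$. By strong duality and \eqref{eq:f}, $\sum_h\eta_h\sigma_h\le\ln3+\delta\le2$. Hence $\sigma_i\le2/\bar\eta$. Using \eqref{eq:f} and Lemma~\ref{lem:cheap}, we get
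\[
-\sigma_i\le\ln v_i(\x_i^*)-\frac{\alpha_i}{\eta_i}\le\frac{p(\x^*_i)}{\eta_i}-\sigma_i+\delta\le\sigma_i+\ln(2/\delta)+\delta .
\]
The claim follows since $\ln(2/\delta)+\delta\le1/\bar\eta$.
\end{proof}

\begin{definition}(Signature)
Let $i$ be a heavy agent whose bundle $\x^*_i$ is spread. Her \emph{signature} consists of:
\begin{itemize}
\item the power of two $U$ with $U\le v_i(\x_i^*)<2U$;
\item the integer $\nu_0=\big\lfloor\sum_{j\in\x_i^*}\min\{v_{ij},\delta U\}/(\delta U)\big\rfloor$;
\item the counts $\nu_l=|\{j\in\x^*_i:v_{ij}\ge l\delta^2U\}|$, for all integers $l$ with $1/\delta\le l\le2/\delta^2$.
\end{itemize}
A vector $z\in\Q_{\ge0}^M$ \emph{meets} the signature if
\begin{equation}\label{eq:sig}
\sum_jz_j\min\{v_{ij},\delta U\}\ge\nu_0\delta U
\qquad\text{and}\qquad
\sum_{j:\,v_{ij}\ge l\delta^2U}z_j\ge\nu_l\quad\text{for }1/\delta\le l\le2/\delta^2 .
\end{equation}
\end{definition}

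The integers $\nu_0$ and $\nu_l$ are at most $2/\delta$, and the indicator vector of $\x_i^*$ meets the signature.

\begin{lemma}\label{lem:sig}
Suppose that a claimant in Lemma~\ref{lem:ST} has scores $v_{ij}$ and a demand that meets the signature of $i$. Then its set $B$ satisfies $v_i(B)\ge(1-4\delta)v_i(\x_i^*)$ in every outcome.
\end{lemma}
\begin{proof}
For any set $T$ of goods,
\[
v_i(T)=\sum_{j\in T}\min\{v_{ij},\delta U\}+\int_{\delta U}^\infty|\{j\in T:v_{ij}\ge\theta\}|\,d\theta .
\]
For $T=\x_i^*$, the two terms are at most $(\nu_0+1)\delta U$ and $\delta^2U\sum_{l\ge1/\delta}\nu_l$. For $T=B$, Lemma~\ref{lem:ST}(iii) and (ii) show that they are at least $(\nu_0-1)\delta U$ and $\delta^2U\sum_{l>1/\delta}\nu_l$. The total difference is at most $2\delta U+\delta^2U\nu_{1/\delta}\le4\delta U$.
\end{proof}

A \emph{guess} declares each heavy agent either \emph{single} or \emph{pinned}, and proposes a signature for each pinned agent. It is \emph{correct} if the pinned agents are exactly the heavy agents with spread optimal bundles, and the proposed signatures are theirs.

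Each guess defines a variant of \eqref{eq:LP}. Light agents keep all their configurations, and single agents keep only the configurations with one good. A pinned agent $i$ leaves the objective, and her variables are replaced by a vector $z_i\ge0$ subject to \eqref{eq:sig}. The supply constraint becomes that of Definition~\ref{def:priced}(a). The dual constraints of the light agents are still \eqref{eq:dual}, and there are only polynomially many other dual constraints. We can therefore solve this variant, or detect that it is infeasible, in time $\poly(|I|,1/\delta)$.

\begin{algorithm}[h]
\caption{EPTAS for asymmetric agents}\label{alg:eptas}
\textbf{Input:} An additive instance and $\eps\in(0,1/2]$\\
\textbf{Output:} An allocation $\x$
\begin{algorithmic}[1]
\State Set $\delta=1/\lceil100/\eps^2\rceil$ and solve the dual of \eqref{eq:LP}.
\For{each guess whose values $U$ are consistent with Lemma~\ref{lem:locate}}
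\State Solve the corresponding variant of \eqref{eq:LP} and its dual.
\State If it is feasible, run Algorithm~\ref{alg:round}, with $N'$ the set of agents that are not pinned.
\EndFor
\State \Return the best allocation found.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:eptas}]
A configuration with one good is never spread, so only light agents can be active. By complementary slackness, Step~3 therefore yields a priced solution whenever the variant is feasible.

By Lemma~\ref{lem:locate}, the correct guess is among those tried. For this guess, we obtain a feasible solution by giving each light or pinned agent $i$ the set $\x^*_i$, and each single agent the good $g_i(\x_i^*)$. By \eqref{eq:f}, its value is at least $\sum_{i\in N'}\eta_i(\ln v_i(\x_i^*)-3\delta)$. By Lemma~\ref{lem:sig}, every pinned agent has $\ln v_i(\x_i)\ge\ln v_i(\x^*_i)-5\delta$ in every outcome of the rounding. With Lemma~\ref{lem:round}, the selection error $\delta$, and \eqref{eq:delta}, the output satisfies
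\[
\Phi(\x)\ge\Phi(\x^*)-6\delta-7\delta\ln(1/\delta)\ge\Phi(\x^*)-9\delta\ln(1/\delta)\ge\Phi(\x^*)-\eps .
\]

For each heavy agent $i$, Lemma~\ref{lem:locate} leaves $O(1/\bar\eta)$ choices of $U$ in $[1,v_i(M)]$. The rest of the signature has at most $(1+2/\delta)^{2/\delta^2}$ choices. There are fewer than $1/\bar\eta=\delta^{-41r}$ heavy agents, so the number of guesses is $2^{(1/\delta)^{O(r)}}=2^{(1/\eps)^{O(r)}}$. Each guess takes time $\poly(|I|,1/\delta)$.
\end{proof}

\section{Hardness and the Rank Thresholds}\label{sec:hard}

We now show that Theorems~\ref{thm:poly} and~\ref{thm:eptas} are tight up to the constants in their exponents.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that the following hold for symmetric agents with additive valuations.
\begin{enumerate}
\item[(a)] Let $\rho$ be a polynomial-time computable integer function with $7\le\rho(n)\le\log n$ for all large $n$. It is NP-hard to find a $(1-c\,n^{-54/\rho(n)})$-approximation on instances with $n$ agents and rank at most $\rho(n)$.
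\item[(b)] Assume ETH and fix $r\ge7$. No algorithm finds, for every given $\eps\in(0,1/2]$, a $(1-\eps)$-approximation on instances of rank at most $r$ in time $2^{(1/\eps)^{cr}}\cdot\poly(|I|)$.
\end{enumerate}
\end{theorem}

We reduce from three-dimensional matching. An instance has three disjoint sides of $k$ elements each, and $n$ triples, each containing one element from every side. Petrank~\cite{Pet} proved that there are constants $B_0$ and $c_0\in(0,1)$ for which the following problem, \textsc{Gap-3DM}, is NP-hard. Given an instance in which every element lies in at most $B_0$ triples, decide whether it has $k$ disjoint triples (a yes-instance) or at most $(1-c_0)k$ disjoint triples (a no-instance).

We may assume that $k$ is large and that $k\le n\le B_0k$. The reduction from 3-SAT takes polynomial time. Under ETH there is therefore a constant $a\in(0,1]$ such that \textsc{Gap-3DM} cannot be solved in time $2^{O(k^a)}$.

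Our construction has one agent per triple and uses dummy goods, following Lenstra, Shmoys and Tardos~\cite{LST}. To keep the rank low, we do not insist that an agent value other elements at zero. It is enough that she values them slightly less than her own.

\begin{lemma}\label{lem:reduction}
There is a constant $c_1\in(0,1/2]$ with the following property. Given an instance of \textsc{Gap-3DM} and an integer $1\le d\le3\log k$, we can construct in polynomial time a number $W$ and a symmetric additive instance with $n$ agents and rank at most $3d+4$, such that $\NW(\x^*)\ge W$ for yes-instances, and $\NW(\x^*)<(1-c_1k^{-6/d})W$ for no-instances.
\end{lemma}
\begin{proof}
Let $q=\lceil k^{3/d}\rceil$. Then $2\le q\le2k^{3/d}$ and $q^d\le k^6$. A Hamming ball of radius $d/10$ in $[q]^d$ contains at most $2^{d/2}q^{d/10}\le q^{2d/3}$ words, because the binary entropy of $1/10$ is below $1/2$. The greedy Gilbert--Varshamov procedure thus finds, in polynomial time, at least $q^{d/3}\ge k$ words at pairwise Hamming distance at least $d/10$. Give each element $j$ such a word $\chi_j$, using distinct words within each side. Let $Q=dq^2$ and $W=3Q$.

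Create an agent for each triple, a good for each element, and $n-k$ dummy goods. Every agent values every dummy at $3Q$. If element $j$ lies in side $b$, and $i_b$ is the element of triple $i$ in that side, set
\[
v_{ij}=Q-\|\chi_j-\chi_{i_b}\|_2^2 .
\]
Agent $i$ values her own three elements at $Q$. She values every other element between $0$ and $(1-\gamma)Q$, where $\gamma=1/(10q^2)$.

To bound the rank, expand the square. Every column is a linear combination of the all-ones vector, the three vectors $(\|\chi_{i_b}\|_2^2)_{i\in N}$, and the $3d$ vectors formed by a fixed coordinate of $\chi_{i_b}$ as $i$ varies. The rank is thus at most $3d+4$.

In a yes-instance, give the $k$ matched triples their own elements, and give every other agent a dummy. All utilities equal $W$.

Now consider a no-instance and any allocation $\x$ with positive welfare. Charge $1/3$ for an element and $1$ for a dummy, and let $P_i$ be the charge for $\x_i$. Then $\sum_iP_i=n$ and
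\[
\ln(v_i(\x_i)/W)\le\ln P_i\le P_i-1 .
\]
Call agent $i$ \emph{exact} if $\x_i$ is a single dummy or consists of her own three elements. At most $(n-k)+(1-c_0)k$ agents are exact, so at least $c_0k$ are not.

Suppose that $i$ is not exact. If $P_i\ne1$, then $|P_i-1|\ge1/3$, and so $\ln P_i\le P_i-1-1/25$. If $P_i=1$, then $\x_i$ consists of three elements that are not all her own, and so $v_i(\x_i)/W\le1-\gamma/3$. In both cases $\ln(v_i(\x_i)/W)\le P_i-1-\gamma/3$. Averaging over the agents gives
\[
\ln\frac{\NW(\x)}{W}\le-\frac{c_0k}{n}\cdot\frac\gamma3\le-\frac{c_0}{120B_0}\,k^{-6/d}.
\]
The lemma follows with $c_1=c_0/(240B_0)$, since $e^{-2t}<1-t$ for $0<t\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a rank bound $7\le r\le\log n$, apply Lemma~\ref{lem:reduction} with $d=\lfloor(r-4)/3\rfloor$. Then $\max\{1,r/9\}\le d\le3\log k$, and the rank is at most $r$. A $(1-\eps)$-approximation therefore decides \textsc{Gap-3DM} whenever $\eps\le c_1k^{-54/r}$. Let $c=\min\{c_1,a/54\}$.

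Part (a) follows by taking $r=\rho(n)$, since $k\le n$. For part (b), choose a rational $\eps$ between $\frac12c_1k^{-54/r}$ and $c_1k^{-54/r}$. Since $r$ is fixed, $(1/\eps)^{cr}=O(k^{54c})=O(k^a)$. The algorithm in question would solve \textsc{Gap-3DM} in time $2^{O(k^a)}$, contradicting ETH.
\end{proof}

Combining the upper and lower bounds gives the two thresholds.

\begin{theorem}\label{thm:threshold}
Consider additive instances with $n$ agents and rank at most $\rho(n)$, and let $\beta>0$ be any constant.
\begin{enumerate}
\item[(a)] For symmetric agents, MNW admits an EPTAS if $\rho(n)=o(\log n)$. If $\rho(n)\ge\beta\log n$, then finding a $(1-\eps)$-approximation is NP-hard for some constant $\eps>0$.
\item[(b)] For asymmetric agents, MNW admits an EPTAS if $\rho(n)=o(\log\log n)$. If $\rho(n)\ge\beta\log\log n$, then under ETH it admits no PTAS, even with only two distinct weights.
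\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\beta\le1$.

(a) Let $\rho(n)=o(\log n)$. If $2n^{-1/(400r)}\le\eps$, use Theorem~\ref{thm:poly}. Otherwise $\log n<400\rho(n)\log(2/\eps)$, which bounds $n$, and hence $r$, by a function of $\eps$. In that case use Theorem~\ref{thm:eptas}. For hardness, apply Theorem~\ref{thm:hard}(a) to the function $\lfloor\beta\log n\rfloor$. For large $n$, the error $c\,n^{-54/\lfloor\beta\log n\rfloor}$ is at least the constant $c\,2^{-108/\beta}$.

(b) Let $\rho(n)=o(\log\log n)$. Once $n$ exceeds a function of $\eps$, the factor $2^{(1/\eps)^{O(r)}}$ in Theorem~\ref{thm:eptas} is at most $n$. For smaller $n$, it is bounded by a function of $\eps$, because $r\le n$. This gives the EPTAS.

For hardness, apply Lemma~\ref{lem:reduction} with $d=\lfloor(a\beta/8)\log k\rfloor$. Then $k^{-6/d}$ is bounded below by a positive constant. Let $n_0$ be the number of agents in the resulting instance, and let $n=2^{\lceil k^{a/2}\rceil}$. Add $n-n_0$ new agents and $n-n_0$ new goods. New agents value new goods at $1$ and old goods at $0$, and old agents value new goods at $0$. Give each old agent weight $1/(2n_0)$ and each new agent weight $1/(2(n-n_0))$.

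For large $k$, the rank is at most $3d+5\le(a\beta/2)\log k\le\beta\log\log n$. In any allocation with positive welfare, each new agent receives exactly one new good and has utility $1$. The optimal Nash welfare is therefore the square root of the original optimum, and a constant gap remains. A PTAS would decide \textsc{Gap-3DM} in time $\poly(n)=2^{O(k^{a/2})}$, contradicting ETH.
\end{proof}

\section{Discussion}

We determined how far approximation schemes for additive Nash welfare extend when the diversity of the valuations is measured by rank. The limit is logarithmic in the number of agents in the symmetric case, assuming $\mathrm{P}\ne\mathrm{NP}$, and doubly logarithmic in the asymmetric case, assuming ETH. The algorithms rest on one structural fact: among agents of similar weight, dual prices turn the goods of spread configurations into a bounded set of vectors in $r$ dimensions.

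Three questions remain. First, we did not optimize the constants $1/400$ and $54$, and it would be interesting to find the exact exponent in $n^{-\Theta(1/r)}$. Second, our lower bounds start at rank seven, and we do not determine the best error at smaller ranks. Third, Lemma~\ref{lem:bounded} uses additivity to pass from many copies of a good to one copy. We do not know whether the same thresholds hold when an agent's utility saturates, as it does for budget-additive valuations.

\end{document}
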